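# A Chain-Rule Proof of the Convergence Rate of Variational Rectification Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational rectification inference (VRI) learns from noisy labels by meta-learning a random vector that rescales the logits of a classifier. Its convergence theorem (Sun et al., 2026) bounds the mean squared meta-gradient over $T$ iterations by $\mathcal O(1/\sqrt T)$. The existing proof combines a Hessian estimate for the meta objective with a stochastic descent analysis. In this paper, we show that neither is needed. By the chain rule, the meta-gradient carries the classifier's step size as a factor, and the theorem sets this step size to $\kappa/T$. Steps this short keep the iterates in a fixed bounded set, where the other factors are bounded. This gives the stronger rate $\mathcal O(1/T^2)$, at every iteration and for every realization of the sampling. An example shows that the exponent is optimal.

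## 1 Introduction

Learning with noisy labels is often guided by a small clean meta-data set. One takes a trial gradient step on the noisy data, evaluates the result on the clean data, and differentiates through the step. This scheme has been used to learn sample weights (Ren et al., 2018), weighting functions (Shu et al., 2019), and vectors that rectify the logits (Sun et al., 2022).

VRI (Sun et al., 2026) adds a prior network and a variational term to the rectification approach. Its main theorem is an $\mathcal O(1/\sqrt T)$ rate for the squared meta-gradient, and the proof has two stages. 1) The meta objective is differentiated twice to obtain a smoothness constant. 2) Its change in one iteration is split into two parts, and a descent inequality is applied to each. The gradient noise is then averaged out, the inequalities are telescoped, and the step sizes are balanced.

In this work, we bound the meta-gradient directly. We make three contributions.

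- We prove the theorem by the chain rule and a boundedness argument, with no descent inequality, variance estimate or telescoping sum.
- We improve the rate to $\mathcal O(1/T^2)$ and show that this order is attained.
- We treat the updates of VRI as they are defined, including the Monte Carlo sampling and the update of the prior network, both of which the original proof omits.

Section 2 reviews earlier analyses. Section 3 describes the algorithm and states the result, Section 4 examines its tightness and meaning, and Section 5 concludes. The complete proof is in Appendix A.1.

## 2 Related Work

**Descent analyses.** The closest predecessor of the VRI theorem is Theorem 1 of Shu et al. (2019), which has the same step sizes and rate. Wei et al. (2020) state a version for another weighting network and refer to that proof. The argument adapts the standard analysis of nonconvex stochastic gradient descent (Ghadimi and Lan, 2013). The earlier rate of Ren et al. (2018) concerns a different quantity, the gradient in the classifier's parameters.

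**Scale of the meta-gradient.** It is known that a one-step meta-gradient contains the inner step size as a factor. The factor appears in the update formula of Shu et al. (2019, Section 2.3). Zhang et al. (2025) compensate for it by taking the outer step size inversely proportional to the inner one. Du et al. (2026) discuss this scaling and measure it in existing implementations.

**Relation to this work.** Our observation is that this known factor already implies the convergence theorem. To keep the iterates bounded, we borrow the classical argument that confines Euler polygons to a box in the existence theory of differential equations.

## 3 Method

### 3.1 Preliminaries

**Data and losses.** We recall the model of Sun et al. (2026). There is a finite noisy training set and a finite clean meta-data set. For a training sample $(\mathbf x,\mathbf y)$, the classifier computes features $\mathbf z=F'_\theta(\mathbf x)$ and logits $\mathbf f=F_\theta(\mathbf x)$. The meta-network and the prior network return the means and log standard deviations of two factorized Gaussians,
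$$
(\mu,\rho)=V_\phi(\mathbf z,\mathbf y),\qquad (\bar\mu,\bar\rho)=H_\omega(\mathbf z).
$$
Their divergence is
$$
D_{\rm KL}=\sum_j\Big(\bar\rho_j-\rho_j+\tfrac12e^{-2\bar\rho_j}\big(e^{2\rho_j}+(\mu_j-\bar\mu_j)^2\big)-\tfrac12\Big).
$$
The rectifying vector is $\mathbf v=\mu+e^{\rho}\odot\epsilon$ with $\epsilon\sim\mathcal N(0,I)$, as in Kingma and Welling (2014). Write $\mathbf u=(\mathbf z,\mathbf f)$ and $\psi=(\phi,\omega)$. The training loss for one sample and one draw is
$$
R_{\mathbf y,\epsilon}(\mathbf u,\psi)=L(\mathbf y,\pi[\mathbf v]\odot\mathbf f)+\lambda D_{\rm KL},\tag{1}
$$
where $\pi$ is the sigmoid and $L$ is the softmax cross-entropy, or any other $C^2$ loss. The meta loss $\mathcal L^{meta}(\theta)$ is the average of $L(\tilde{\mathbf y},F_\theta(\tilde{\mathbf x}))$ over the meta-data.

**Networks.** Call a map *regular* if it is twice differentiable and its derivatives of order at most two are bounded on bounded sets. Every $C^2$ map is regular, as is every twice differentiable map with bounded gradient and Hessian. Compositions of regular maps are regular.

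We use only two properties of the VRI networks.

- The maps $V$ and $H$ are regular in the features and parameters. In VRI they are fully connected tanh/sigmoid networks (Sun et al., 2026, Table 1), and so are infinitely differentiable.
- For each sample, $\mathbf u$ and $\partial_\theta\mathbf u$ are bounded on bounded sets of $\theta$. This holds for every $C^1$ classifier, and for ReLU networks with the Jacobian given by back-propagation.

### 3.2 Meta-Learning Process

Fix the initial point $(\theta^{(1)},\psi^{(1)})$. Each iteration samples a training batch, Gaussian draws, and a meta batch. Let $\widetilde{\mathcal L}^{emp}$ be the average of (1) over the training batch and the draws. Let $\widetilde{\mathcal L}^{rec}$ be such an average without the KL term, and let $\widetilde{\mathcal L}^{meta}$ be the meta loss on the meta batch. The updates of VRI (Sun et al., 2026, Eqs. (9)–(12)) are
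$$
\hat\theta^{(t)}(\psi)=\theta^{(t)}-\alpha\nabla_\theta\widetilde{\mathcal L}^{emp}(\theta^{(t)},\psi),\tag{2}
$$
$$
\psi^{(t+1)}=\psi^{(t)}-\eta_t\nabla_\psi\widetilde{\mathcal L}^{meta}\big(\hat\theta^{(t)}(\psi^{(t)})\big),\tag{3}
$$
$$
\theta^{(t+1)}=\theta^{(t)}-\alpha\nabla_\theta\widetilde{\mathcal L}^{rec}(\theta^{(t)},\phi^{(t+1)}).\tag{4}
$$
The quantity to be bounded is the *meta-gradient*
$$
g_t=\nabla_\phi\mathcal L^{meta}\big(\hat\theta^{(t)}(\psi^{(t)})\big).
$$
All norms are Euclidean norms or the induced operator norms.

### 3.3 Convergence Analysis

Differentiating (2) produces a mixed derivative of the training loss. We first record that it is locally bounded.

**Lemma 1 (Local Boundedness).** *For every bounded set $K$ of parameters $(\theta,\psi)$, there is a constant $B$ such that $\|\partial_\psi\nabla_\theta\widetilde{\mathcal L}^{emp}\|\le B$ on $K$, for all training batches and all Gaussian draws.*

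*Proof.* See Appendix A.1.

**Theorem 1 (Convergence Rate).** *Suppose the gradient of $L$ with respect to $\theta$ has norm at most $\tau$, on rectified training samples and on meta samples. Let $\alpha=\kappa/T$ and $0\le\eta_t\le c/\sqrt T$ for constants $\kappa,c>0$. Then there is a constant $B$, independent of $T$, such that whenever $T\ge(c\kappa\tau B)^2$, every run of (2)–(4) satisfies*
$$
\|g_t\|\le\frac{\kappa\tau B}{T}\qquad(1\le t\le T).
$$
*In particular,*
$$
\frac1T\sum_{t=1}^T\mathbb E\,\|g_t\|^2\le\frac{(\kappa\tau B)^2}{T^2}=\mathcal O\Big(\frac1{\sqrt T}\Big).
$$

*Proof.* See Appendix A.1.

This contains Theorem 1 of Sun et al. (2026). Their step sizes are $\alpha=\min\{1,\kappa/T\}$ with $\kappa<T$, and $\eta_t=\min\{1/\hat\ell,\,C/(\sigma\sqrt T)\}$, where $\hat\ell$ is a smoothness constant and $\sigma^2$ bounds the variance. We may therefore take $c=C/\sigma$.

The bound $\tau$ is also theirs. They state it for the meta loss in their Lemma 1, and assume it for the training loss in their Appendix A.2, where it bounds the classifier step by $\alpha\tau$. We do not need their variance bound, their smoothness constants, or their global bounds on the derivatives of $V$ and $D_{\rm KL}$. The threshold on $T$ can be removed by enlarging $B$, as noted after the proof.

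## 4 Further Analysis

The proof of Theorem 1 does not depend on this section. The example used below is worked out in Appendix A.2.

**The constant.** Appendix A.2 of Sun et al. (2026) starts from the expression
$$
g_t=\alpha\,\frac{\partial\mathcal L^{meta}}{\partial\hat\theta}\Big(\nabla_\theta L+\frac{\partial D_{\rm KL}}{\partial V}\Big)\frac{\partial V}{\partial\phi},\tag{5}
$$
under the assumptions $\|\partial D_{\rm KL}/\partial V\|\le o$ and $\|\partial V/\partial\phi\|\le\delta$. If (5) is granted, our argument shrinks to one line. Taking norms gives $\|g_t\|\le\kappa\tau(\tau+o)\delta/T$ for all $T$ and all $\eta_t$, with no use of the architecture.

However, (5) has first derivatives where the chain rule for (2) gives a mixed second derivative, and the example shows that this explicit bound can fail. We therefore use Lemma 1 and do not rely on (5).

**Tightness.** In the example, $\mathbb E\|g_t\|^2\ge c_0/T^2$ for all large $T$ and all $t\le T$, with an absolute constant $c_0>0$. The exponent in Theorem 1 is thus optimal.

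**What the rate measures.** Theorem 1 allows $\eta_t=0$, in which case the meta-network is never trained. The rate therefore reflects the choice $\alpha=\kappa/T$ and does not certify that a good rectification has been learned. Nor does it transfer to the gradient of the meta loss in $\theta$, which stays bounded away from zero in the example. These remarks do not concern the experiments of Sun et al. (2026), which use other step sizes.

## 5 Conclusion

The convergence theorem of VRI follows from the chain rule once the iterates are confined to a bounded set, and the prescribed step sizes provide this confinement. The argument needs no descent analysis and yields the optimal order $1/T^2$ for every run.

## Appendix A

### A.1 Proof

**Lemma 1 (Local Boundedness)**

*Proof.* The matrix $\partial_\psi\nabla_\theta\widetilde{\mathcal L}^{emp}$ is an average of terms
$$
(\partial_\theta\mathbf u)^\top\,\partial_\psi\nabla_{\mathbf u}R_{\mathbf y,\epsilon}(\mathbf u,\psi).
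$$
Since the training set is finite, $\mathbf u$ and $\partial_\theta\mathbf u$ are bounded on $K$. The second factor is then bounded because $R_{\mathbf y,\epsilon}$ is a composition of regular maps.

This bound is uniform in $\epsilon$. Indeed, $\epsilon$ enters only through the coordinate maps $(\mu,\rho)\mapsto\pi(v)\in(0,1)$, where $v=\mu+e^\rho\epsilon$. With $d=v-\mu$, their first and second partial derivatives are
$$
\pi'(v),\quad d\,\pi'(v),\quad \pi''(v),\quad d\,\pi''(v),\quad d\,\pi'(v)+d^2\pi''(v).
$$
Since $|\pi''(v)|\le\pi'(v)\le e^{-|v|}$, these are bounded over all $v\in\mathbb R$ when $\mu$ is bounded. ∎

**Theorem 1 (Convergence Rate)**

*Proof.* Take $B$ from Lemma 1 for the set
$$
K=\big\{(\theta,\psi):\ \|\theta-\theta^{(1)}\|\le\kappa\tau,\ \ \|\psi-\psi^{(1)}\|\le1\big\},
$$
which does not depend on $T$. Suppose $(\theta^{(t)},\psi^{(t)})\in K$, and let $\mathcal L$ be either $\mathcal L^{meta}$ or $\widetilde{\mathcal L}^{meta}$. The chain rule applied to (2) gives
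$$
\big\|\nabla_\psi\mathcal L\big(\hat\theta^{(t)}(\psi^{(t)})\big)\big\|
=\alpha\,\big\|\big(\partial_\psi\nabla_\theta\widetilde{\mathcal L}^{emp}\big)^{\!\top}\nabla_\theta\mathcal L(\hat\theta^{(t)})\big\|
\le\frac{\kappa\tau B}{T}.\tag{6}
$$
Hence (3) moves $\psi$ by at most $c\kappa\tau B/T^{3/2}\le1/T$, while (4) moves $\theta$ by at most $\kappa\tau/T$. By induction, the first $T$ iterates lie in $K$. So (6) holds for all $t\le T$, and its $\phi$-component for $\mathcal L=\mathcal L^{meta}$ is the claimed bound on $g_t$. ∎

*Small $T$.* For a fixed $T$, apply Lemma 1 and the chain rule on successively larger balls, one for each step. This bounds all the iterates and all the $g_t$ by a deterministic constant. Only finitely many $T$ lie below the threshold, so after enlarging $B$ the conclusion holds for every $T\ge1$.

### A.2 The Example of Section 4

Take two classes, one training sample and one meta sample, both labeled with the first class, and one Gaussian draw per step. Let the features be constant. For $\theta\in\mathbb R$, $\phi\in\mathbb R^2$ and a constant $A\ge0$, set
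$$
F_\theta=(\theta+A,\ A),\qquad \mu=\tanh\phi,\qquad \rho=\bar\mu=\bar\rho=0.
$$
Start from $\theta^{(1)}=0$ and $\phi^{(1)}=0$, with $\kappa=1$.

Put $r=\pi[\mathbf v]$ and $w=r_2A-r_1(\theta+A)$. The meta loss is $\log(1+e^{-\theta})$, and the rectified loss is $\log(1+e^w)$. The KL term does not depend on $\theta$, so the training gradient is
$$
G=-r_1\pi(w)\in(-1,0).
$$
For every $A$, the hypotheses of Sun et al. (2026) hold with $\tau=\delta=1$ and $o=\sqrt2$. Both losses are $\frac14$-smooth, the Hessian of $V$ is bounded by $1$, and the meta batch has no sampling error.

Since $G\in(-1,0)$, both $\theta^{(t)}$ and $\hat\theta^{(t)}$ stay in $[0,1]$. Hence
$$
\big|\nabla_\theta\mathcal L^{meta}(\hat\theta^{(t)})\big|\ge\pi(-1)\qquad(1\le t\le T).\tag{7}
$$

*Large $A$.* At $t=1$ and $\epsilon=0$ we have $r=(\frac12,\frac12)$ and $w=0$, so $\partial_{\phi_2}G=-A/32$. By (7), $\|g_1\|\ge\alpha\pi(-1)A/32$. For large $A$ this exceeds the bound $\alpha(1+\sqrt2)$ implied by (5). By continuity, that bound also fails for all $\epsilon$ near $0$.

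*The case $A=0$.* Now $w=-r_1\theta\in[-1,0]$, so
$$
|\partial_{r_1}G|=\pi(w)\big(1+w\,\pi(-w)\big)\ge\pi(-1)^2.
$$
For large $T$, the proof of Theorem 1 gives $\|\phi^{(t)}\|\le1$. With probability greater than $\frac12$, the draw in (2) has $|\epsilon_1|\le1$, and then $|v_1|\le2$. Together with (7), this gives
$$
\mathbb E\|g_t\|^2\ge\frac{\big(\pi(-1)^3\,\pi'(2)\tanh'(1)\big)^2}{2T^2}.
$$
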